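# The weak-signal capacity of dirty paper coding in general noise and interference

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, to first order in the transmit power, the capacity of a channel whose interference is known non-causally to the transmitter, when the peak amplitude of the input tends to zero. The noise may depend on the input and on the interference, subject to a uniform smoothness condition. The capacity slope is then half of a second-order signal-to-noise ratio, maximized over a memoryless receiver nonlinearity. Next, let the noise be independent, with a density of bounded variation, a finite logarithmic moment and characteristic function $\varphi$. Under the worst interference the slope is $\frac12\sup_{\omega}\omega^2|\varphi(\omega)|^2/(1-|\varphi(\omega)|^2)$. In this setting the lower bound of Bergel, Yellin and Shamai has the exact weak-signal slope for every log-concave noise. Without a peak constraint, the worst-case formula remains correct within a factor of two, and it is exact for sums of independent Gaussian and Laplace variables.

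## I. Introduction

A base station knows the interference that it creates, but it has little control over the remaining disturbance at its receivers. That disturbance includes impulsive noise, foreign transmissions and channel estimation errors, so it is often non-Gaussian and may depend on the transmitted signal.

Costa's dirty paper coding (DPC) removes known interference at no cost when the noise is Gaussian [1]–[3]. Bergel, Yellin and Shamai [4] showed that in general noise DPC achieves at least the rate of a Gaussian channel with the same second-order statistics. Their bound does not depend on the strength of the interference. It leaves open whether a better scheme can profit from the noise being non-Gaussian.

The question matters most for weak signals. Without interference, the capacity at small amplitude and power $P$ is about $JP/2$, where $J$ is the Fisher information of the noise [5], [6]. For independent noise of variance $\sigma^2$, the bound of [4] is about $P/(2\sigma^2)$. The ratio $J\sigma^2$ between these upper and lower bounds can be arbitrarily large.

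We close this gap by finding the quantity that replaces the Fisher information when there is known interference. Theorem 1 gives it for smooth channels with dependent noise and any interference law. Theorem 2 gives it in closed form for independent noise with a density of bounded variation and a finite logarithmic moment, under the worst interference. For log-concave noise the closed form equals $1/\sigma^2$. Thus strong interference, although perfectly known, makes every log-concave noise as harmful to weak signals as Gaussian noise. For sums of independent Gaussian and Laplace variables, a class that includes logistic noise, Theorem 3 proves this with no peak constraint and so gives the exact minimum energy per bit.

Section II defines the model and reviews earlier work. Section III states the results, Section IV proves them, and Section V concludes.

## II. System model & Previous works

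The channel is memoryless, with
$$Y=X+Z+N. \tag{1}$$
The interference $Z$ is iid and known non-causally to the transmitter only. The law of $N$ may depend on $(X,Z)$. Rates are in nats. As in [4], we work with the Gel'fand–Pinsker expression for the capacity [7]:
$$C_Z(P,A)=\sup\,[I(U;Y)-I(U;Z)]. \tag{2}$$
The supremum is over laws of $(U,X)$ given $Z$ with $I(U;Z)<\infty$, $EX^2\le P$ and $|X|\le A$, where $U-(X,Z)-Y$ is a Markov chain. The case $A=\infty$ is the setting of [4].

When $N$ is independent of $(X,Z)$, we also consider
$$C_*(P,A)=\inf_Z C_Z(P,A), \tag{3}$$
where the infimum is over all interference laws. This is the largest possible lower bound that does not depend on the interference. By time sharing, both capacities are concave in $P$. They vanish at $P=0$, so their slopes at zero exist.

### A. Previous works

For independent noise of variance $\sigma^2$, the result of [4] reads
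$$C_*(P,\infty)\ge \tfrac12\ln(1+P/\sigma^2). \tag{4}$$
Cohen and Lapidoth [8] showed that known interference can reduce capacity, and conjectured that only Gaussian noise avoids a loss. Cohen and Zamir [9] expressed the strong-interference capacity as a maximal entropy difference and constructed discrete noises with unbounded loss. Our reduction to an entropy inequality follows their approach. Our dithered modulo auxiliary variable follows [3].

Verdú [10] characterized the capacity per unit cost of channels without state. Liu and Viswanath [11] gave a variational counterpart for channels with known state. The optimization there is over distributions and input maps, and does not yield the formulas below directly.

Our achievability proofs use small perturbations of distributions, as in [12]. The difficulty lies in the converses. A weak input does not force the law of $Z$ given $U$ to be close to the law of $Z$, and local expansions are known to give wrong answers in related problems [13].

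The function of $\omega$ in Theorem 2 is at most $J$, by an inequality of Zhang [14]. Equality cases and an application to estimation are studied in [15].

## III. Main results

Let $W_{x,z}$ be the law of $Y$ given $(X,Z)=(x,z)$, and let $E_z$ denote expectation under $W_{0,z}$. Call the channel *regular* if $\Lambda_{x,z}=dW_{x,z}/dW_{0,z}$ exists for all $z$ and all small $|x|$, and there is a measurable score $s_z(y)$ with
$$\sup_z E_z(\Lambda_{x,z}-1-xs_z)^2=o(x^2),\qquad \lim_{M\to\infty}\sup_zE_z[s_z^2;\,|s_z|>M]=0. \tag{5}$$
These conditions imply $E_zs_z=0$ and $\sup_zE_zs_z^2<\infty$. They hold for independent Gaussian, Laplace, logistic and Cauchy noise. They also hold for Gaussian noise of variance $\sigma^2+\epsilon^2(x+z)^2$, which models an error in the channel gain.

For a bounded measurable $f$, define
$$m_f(x,z)=\int f\,dW_{x,z},\qquad \dot m_f(z)=\partial_xm_f(0,z)=E_z[fs_z],\qquad v_f(z)=E_zf^2-(E_zf)^2 .$$

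**Theorem 1 (Dependent noise).** *For a regular channel and any law of $Z$,*
$$\lim_{A\to0}\,\lim_{P\to0}\frac{C_Z(P,A)}{P}=\frac{\Gamma_Z}{2},\qquad \Gamma_Z=\sup_f\frac{E[\dot m_f(Z)^2]}{E[v_f(Z)]}, \tag{6}$$
*where $0/0=0$. Binary auxiliary variables suffice to approach this slope.*

*Proof:* See Section IV-B. ∎

The signal-to-noise ratio in [4] is a squared regression gain divided by the variance left after linear regression. Theorem 1 shows that a ratio of this kind becomes exact after three changes. The output passes through a nonlinearity $f$, the gain may vary with $Z$, and conditioning on $Z$ replaces linear regression on $Z$. The proof applies to standard Borel alphabets for $Y$ and $Z$. A fading gain known at both ends can therefore be appended to both, provided (5) holds.

From here on, $N$ is independent of $(X,Z)$ and has density $p$ and characteristic function $\varphi$. Define
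$$\Gamma=\sup_{\omega\ne0}\frac{\omega^2|\varphi(\omega)|^2}{1-|\varphi(\omega)|^2}. \tag{7}$$
The next theorem does not assume regularity. In particular, it covers uniform and exponential noise.

**Theorem 2 (Worst interference).** *Let $p$ have bounded variation, and let $E\ln(1+|N|)<\infty$. Then $0<\Gamma<\infty$, and the following hold.*

*(a) As $A\to0$, uniformly in $0<P\le A^2/2$,*
$$C_*(P,A)=\big(\Gamma/2+o(1)\big)P. \tag{8}$$

*(b) Without a peak constraint, $C_*(P,\infty)\le\Gamma P$ for all $P$, and*
$$\Gamma/2\le\lim_{P\to0}C_*(P,\infty)/P\le\Gamma. \tag{9}$$

*Proof:* See Section IV-D. ∎

Part (b) determines the worst-case minimum energy per bit within 3 dB. Note that in (3) the interference is chosen before $P$ tends to zero. The upper bounds already hold in the limit of Cauchy interference of growing scale. If $N$ has finite variance, they also hold in the limit of Gaussian interference of growing variance.

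**Corollary 1 (Efficiency of DPC).** *Let the noise in Theorem 2 also be regular, with Fisher information $J$. The worst interference multiplies the weak-signal capacity slope by $\Gamma/J$. This factor is strictly less than one unless $N$ is Gaussian.*

*Proof:* Theorem 1 with $Z=0$ gives the slope $J/2$. By regularity, $p'=-sp$ is integrable, and $i\omega\varphi(\omega)=E[s(N)(e^{i\omega N}-\varphi(\omega))]$. By Cauchy–Schwarz, the ratio in (7) is at most $J$ (cf. [14], [15]). The inequality is strict because $e^{i\omega N}$ is not confined to a line. The ratio tends to $0$ as $|\omega|\to\infty$, by the Riemann–Lebesgue lemma. It tends to $1/\sigma^2$ as $\omega\to0$, where $1/\infty=0$. Hence $\Gamma=J$ requires $J\sigma^2=1$, which characterizes the Gaussian law. ∎

**Corollary 2 (Log-concave noise).** *If $N$ is log-concave with variance $\sigma^2$, then $\Gamma=1/\sigma^2$. Hence $C_*(P,A)\sim P/(2\sigma^2)$ in the regime of (8). Moreover, for every $P$,*
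$$\tfrac12\ln(1+P/\sigma^2)\le C_*(P,\infty)\le P/\sigma^2 .$$

*Proof:* See Section IV-E. ∎

The efficiency $\Gamma/J$ is thus $1/2$ for Laplace noise and $9/\pi^2$ for logistic noise. For Cauchy noise, where (4) is vacuous, it is $\frac12\max_{x>0}x^2/(e^x-1)\approx0.324$.

Structured noise behaves differently. Let $N$ be a standard Gaussian variable plus an independent equiprobable signal $\pm a$. Taking $\omega=\pi/a$ shows that $\Gamma\to1$ as $a\to\infty$, while $1/\sigma^2\to0$. Here DPC does far better than (4).

**Theorem 3 (No peak constraint).** *Let $N$ have mean zero and variance $\sigma^2\in(0,\infty)$.*

*(a) Suppose $N$ is a finite or countable sum of independent centered Gaussian and Laplace variables. Then $C_*(P,\infty)\le P/(2\sigma^2)$ for all $P$, so (4) is asymptotically exact as $P\to0$.*

*(b) Suppose $Ee^{\theta N}$ is finite near $\theta=0$ and $EN^3\neq0$. Then $\lim_{P\to0}C_*(P,\infty)/P>1/(2\sigma^2)$.*

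*Proof:* See Section IV-D. ∎

The laws in (a) are the symmetric Pólya frequency densities [16]. They include the logistic and hyperbolic secant laws. With $N_0=2\sigma^2$, their worst-case minimum $E_b/N_0$ is exactly $\ln2$, or $-1.59$ dB. For comparison, Laplace noise without interference permits $-4.60$ dB. Part (b), applied to any skewed log-concave noise, shows that the peak constraint cannot be dropped from (8).

The upper bounds in Theorems 2 and 3 come from the following entropy inequality. Call a pair $(V,X)$ *admissible* if it is independent of $N$ and $h(V)$, $E\ln(1+|V|)$ and $EX^2$ are finite. The dependence between $V$ and $X$ is arbitrary.

**Lemma 1.** *Let $N$ be as in Theorem 2. Every admissible pair satisfies*
$$h(V)-h(V+X+N)\le\kappa\,EX^2 \tag{10}$$
*in each of the following cases:*

1. *$|X|\le A$ and $\kappa=\Gamma/2+o(1)$ as $A\to0$, where the $o(1)$ term depends only on $A$ and $p$;*
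2. *$\kappa=\Gamma$;*
3. *$N$ is as in Theorem 3(a) and $\kappa=1/(2\sigma^2)$.*

*Proof:* See Section IV-C. ∎

## IV. Proofs

### A. A decomposition by levels

We write $a\ln a$ as a mixture of functions, each of which is quadratic on one narrow band of values and affine elsewhere. This is a smoothed form of the usual integral representation of divergences [17]. It lets us apply a quadratic inequality to densities that are far from any fixed reference.

Fix $\delta\in(0,1)$ and put $\eta=\delta^2$. For $t>0$, write $t'=(1+\delta)t$ and define
$$\chi_t(a)=\min\{(a-t)_+,\delta t\},\quad \Phi_t(a)=\int_0^a\chi_t,\quad \Phi_t^*(b)=tb+\frac{b^2}2,\quad d\lambda(t)=\frac{dt}{\delta t^2}.$$
Since $\Phi_t''$ is the indicator of $(t,t')$, we have $\int\Phi_t''(y)\,d\lambda=1/y$. Inserting this into the identity $\Phi_t(a)-a\Phi_t(1)=a\int_1^a s^{-2}\int_0^sy\Phi_t''(y)\,dy\,ds$ gives
$$a\ln a=\int[\Phi_t(a)-a\Phi_t(1)]\,d\lambda(t).$$
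The integrand has the sign of $a-1$ for every $t$. Let $g$ and $w$ be probability densities, possibly with respect to different measures, such that $w\ln w$ and the negative part of $g\ln g$ are integrable. Fubini's theorem gives
$$\int g\ln g-\int w\ln w=\int\Big[\int\Phi_t(g)-\int\Phi_t(w)\Big]d\lambda(t). \tag{11}$$

For $a\ge0$ and $b\in[0,\delta t]$, Young's inequality states that $ab\le\Phi_t(a)+\Phi_t^*(b)$, with equality when $b=\chi_t(a)$. For $b,\tilde b\in[0,\delta t]$, set $\Delta_t=a\tilde b-\Phi_t(a)-\Phi_t^*(b)$. Then
$$\Delta_t\le a(\tilde b-b),\qquad \Delta_t\le a\tilde b-tb,\qquad \Delta_t\le t'(\delta t-b)-a(\delta t-\tilde b). \tag{12}$$
The first bound is Young's inequality, and the second uses $\Phi_t\ge0$. The third uses Young's inequality at $\delta t$, together with $\Phi_t^*(\delta t)-\Phi_t^*(b)\le t'(\delta t-b)$. The first and third bounds imply
$$\Delta_t\le\min(a,t')\,(\tilde b-b). \tag{13}$$

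Define the set of levels *near* $a$ as
$$T(a)=\Big[\frac{a}{(1+\delta)(1+\eta)},\ (1+\eta)a\Big].$$
Direct integration gives
$$\int_{T(a)}a^2\,d\lambda\le(1+\delta)^2a,\qquad \int_{T(a)}t'\,d\lambda\le(1+\delta)^3, \tag{14}$$
$$\int t\,|\chi_t(\tilde a)-\chi_t(a)|\,d\lambda=\frac{\ln(1+\delta)}{\delta}|\tilde a-a|\le|\tilde a-a|. \tag{15}$$
Finally, there is a constant $c_\delta$ such that, for all $a,\tilde a\ge0$,
$$\int_{t\notin T(a)}t\,|\chi_t(\tilde a)-\chi_t(a)|\,d\lambda\le c_\delta\int(\chi_t(\tilde a)-\chi_t(a))^2\,d\lambda. \tag{16}$$
Indeed, the left side vanishes if $a/(1+\eta)\le\tilde a\le(1+\eta)a$. Otherwise it is at most $M=\max(a,\tilde a)$, by (15). In that case the integral on the right is at least $\int(\chi_t(M)-\chi_t(M/(1+\eta)))^2d\lambda$. By scaling, this is a positive constant times $M$.

### B. Proof of Theorem 1

*Achievability.* Take a bounded $f$ whose ratio $\gamma$ in (6) is positive. Write $m=m_f(0,Z)$, $\dot m=\dot m_f(Z)$ and $v=v_f(Z)$, and shift $f$ so that $Em=0$. For small $\epsilon$, let $U\in\{\pm1\}$ and
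$$\Pr(U=u\mid Z)=\tfrac12(1+u\epsilon m),\qquad X=\epsilon U\dot m/\gamma .$$
Since $\dot m$ is bounded, $|X|\le A$ once $\epsilon$ is small. The power is $P=\epsilon^2E\dot m^2/\gamma^2$. The variable $U$ is uniform, and $I(U;Z)=\epsilon^2Em^2/2+o(\epsilon^2)$.

Bound $H(U|Y)$ using the test posterior $e^{\epsilon uf(y)}/(2\cosh\epsilon f(y))$. This gives
$$I(U;Y)\ge\epsilon E[Uf(Y)]-\tfrac{\epsilon^2}2Ef(Y)^2=\epsilon^2\Big(Em^2+\frac{E\dot m^2}{\gamma}-\frac{Em^2+Ev}{2}\Big)+o(\epsilon^2).$$
Since $Ev=E\dot m^2/\gamma$, the rate is at least $\gamma P/2+o(P)$. Now take the supremum over $f$.

*Converse.* Let $\pi$ be the law of $Z$, and let $\nu=\int W_{0,z}\,\pi(dz)$. Fix a value $u$ with $D(P_{Z|u}\|\pi)<\infty$. Put $r=dP_{Z|u}/d\pi$ and $g=dP_{Y|u}/d\nu$. Let $\bar E$ denote expectation with $Z\sim\pi$ and $X\sim P_{X|Z,u}$, so that $\bar E[r(Z)X^2]=E[X^2|u]$.

For each $t$, take $f=\chi_t(g)$ and write $m,\dot m,v$ for its associated functions. The equality case of Young's inequality gives
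$$\int\Phi_t(g)\,d\nu-\int\Phi_t(r)\,d\pi=\bar E\big[\Delta_t-\tfrac12v(Z)\big], \tag{17}$$
where $\Delta_t$ is evaluated at $a=r(Z)$, $b=m(0,Z)$ and $\tilde b=m(X,Z)$. We bound $\Delta_t$ at a fixed $(x,z)$ in three ranges of $t$.

*Near levels, $t\in T(r)$.* By (5), there are positive numbers $\epsilon_A\to0$ such that
$$|m(x,z)-m(0,z)|\le|x|\big(|\dot m|+\epsilon_A\sqrt v\big)\quad\text{for }|x|\le A.$$
Put $B=\sqrt{\Gamma_Z}+\epsilon_A$. The first bound in (12) gives
$$\Delta_t\le\frac{B^2r^2x^2}{2}+\frac{(|\dot m|+\epsilon_A\sqrt v)^2}{2B^2}.$$
By Minkowski's inequality and (6), the mean of the second term is at most $\frac12Ev$. It is therefore cancelled in (17), at every level. By (14), the first term integrates over $T(r)$ to at most $(1+\delta)^2B^2rx^2/2$.

*High levels, $t>(1+\eta)r$.* Write $\Lambda=\Lambda_{x,z}$. The second bound in (12) gives
$$\Delta_t\le E_z[f(r\Lambda-t)]\le\delta t\,E_z(r\Lambda-t)_+.$$
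The $\lambda$-integral of the right side over these levels is at most $rE_z[(\Lambda-1)^2;\Lambda>1+\eta]$.

*Low levels, $t'<r/(1+\eta)$.* The third bound in (12) gives
$$\Delta_t\le E_z[(\delta t-f)(t'-r\Lambda)]\le\delta t\,E_z(t'-r\Lambda)_+.$$
The $\lambda$-integral of the right side over these levels is at most $r\,W_{0,z}\{\Lambda<1/(1+\eta)\}$.

The last two contributions total at most $4\eta^{-2}rE_z[(\Lambda-1)^2;F]$, where $F=\{|\Lambda-1|>\eta/2\}$. We have $W_{0,z}(F)=O(x^2)$. Hence, by (5), uniformly in $z$,
$$E_z[(\Lambda-1)^2;F]\le2E_z(\Lambda-1-xs_z)^2+2x^2E_z[s_z^2;F]=o(x^2).$$

Integrating (17) and using (11), we obtain
$$D(P_{Y|u}\|\nu)-D(P_{Z|u}\|\pi)\le\big[(1+\delta)^2\Gamma_Z/2+o(1)\big]E[X^2|u],$$
where $o(1)\to0$ as $A\to0$, independently of $u$ and of the scheme. Average over $u$ and use $I(U;Y)\le E\,D(P_{Y|U}\|\nu)$. Letting $A\to0$ and then $\delta\to0$ completes the proof. ∎

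### C. Proof of Lemma 1

Write $\mathrm{TV}(\rho)$ for the total variation of a function $\rho$ on $\mathbb R$, and put $(\rho\star\psi)(q)=\int\psi(q+z)\rho(z)\,dz$. We have $|\omega\varphi(\omega)|\le\mathrm{TV}(p)$. As for any density, there is also a $c>0$ with
$$1-|\varphi(\omega)|^2\ge c\min(1,\omega^2). \tag{18}$$
Thus $0<\Gamma<\infty$. For $\psi\in L^2$ and $m=p\star\psi$, Plancherel's theorem gives
$$\|m'\|_2^2\le\Gamma\big(\|\psi\|_2^2-\|m\|_2^2\big). \tag{19}$$
Let $w$ and $g$ be the densities of $V$ and $V+X+N$. The density $g$ is bounded and has a finite logarithmic moment, so its entropy is finite.

**Case 1.** Put $\psi_t=\chi_t(g)$ and $m_t=p\star\psi_t$. With $N'$ an independent copy of $N$, let
$$\mathcal E_t=\|\psi_t\|_2^2-\|m_t\|_2^2=\tfrac12E\int\big(\psi_t(q+N)-\psi_t(q+N')\big)^2dq,\qquad \mathcal E=\int\mathcal E_t\,d\lambda .$$
By (15) and $0\le\chi_t\le\delta t$, we have $\mathcal E\le\delta<\infty$.

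*Step 1: A flux bound.* The equality case of Young's inequality, with $\int m_t=\int\psi_t$, gives
$$\int\Phi_t(g)=Em_t(V+X)-\int\Phi_t^*(m_t)-\mathcal E_t/2.$$
Let $w_t=\min(w,t')$. By (13),
$$\int\Phi_t(g)-\int\Phi_t(w)\le\int w_t(v)E[m_t(v+X)-m_t(v)\mid V=v]\,dv-\frac{\mathcal E_t}2=\int j_tm_t'-\frac{\mathcal E_t}2 . \tag{20}$$
Here $j_t=j_t^+-j_t^-$ is the net mass that crosses a point $q$:
$$j_t^+(q)=\int_{v<q}w_t(v)\Pr(v+X\ge q\mid V=v)\,dv,$$
and $j_t^-$ is defined symmetrically.

Define $e(q)=2E[\,|q-V|;\ q\text{ lies between }V\text{ and }V+X]$, so that $\int e=EX^2$. A measure of mass $j$ on one side of $q$, with density at most $t'$, has absolute first moment about $q$ at least $j^2/(2t')$. Applying this to $j_t^\pm$, and separately using $|X|\le A$, gives
$$j_t(q)^2\le t'e(q),\qquad |j_t(q)|\le2tA. \tag{21}$$
The first estimate is a pointwise form of a known comparison between transport cost and the $H^{-1}$ norm [18].

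*Step 2: Localization.* Let $\|\cdot\|$ be the norm of $L^2(dq\,d\lambda)$. Let $\rho\neq0$ have bounded variation and be supported in an interval of length $\ell$. We claim that
$$\|(\rho\star\psi)'\|\le b_\ell\,\mathrm{TV}(\rho)\sqrt{\mathcal E}, \tag{22}$$
$$\iint|j_t\,(\rho\star\psi_t)'|\,dq\,d\lambda\le(1+\delta)^{3/2}\sqrt{EX^2}\,\|(\rho\star\psi)'\|+2c_\delta b_\ell^2A\,\mathrm{TV}(\rho)\,\mathcal E, \tag{23}$$
where $b_\ell$ depends only on $\ell$ and $p$.

Let $S,S'$ be independent with law $|d\rho|/\mathrm{TV}(\rho)$. The measure $d\rho$ has total mass zero, so for every value of $S'$,
$$|(\rho\star\psi_t)'(q)|\le\mathrm{TV}(\rho)\,E\big[|\psi_t(q+S)-\psi_t(q+S')|\ \big|\ S'\big]. \tag{24}$$
Also, $|e^{i\omega S}-e^{i\omega S'}|^2\le\min(4,\ell^2\omega^2)$. Plancherel's theorem and (18) therefore give
$$E\int\big(\psi_t(q+S)-\psi_t(q+S')\big)^2dq\le b_\ell^2\,\mathcal E_t. \tag{25}$$
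Together, (24) and (25) prove (22).

For (23), split the integral according to whether $t\in T(g(q+S'))$, and average over $S'$. On the near levels, (14) and (21) give $\int j_t(q)^2d\lambda\le(1+\delta)^3e(q)$. Cauchy–Schwarz then yields the first term of (23). On the other levels, use $|j_t|\le2tA$ and (24). Then apply (16) with $a=g(q+S')$ and $\tilde a=g(q+S)$, followed by (25). This yields the second term.

*Step 3: Summation.* For a positive integer $n$, write $p=p_0+\sum_{k\ge1}p_k$. Here $p_0=p\,1_{[-n,n)}$, and the other $p_k$ are the restrictions of $p$ to the remaining unit intervals $I_k$. We have $\mathrm{TV}(p_k)\le3|dp|(I_k)+2\int_{I_k}p$. Hence $\epsilon_n=\sum_{k\ge1}\mathrm{TV}(p_k)\to0$ as $n\to\infty$. By (19), (22) and the triangle inequality,
$$\sum_{k\ge0}\|(p_k\star\psi)'\|\le(\sqrt\Gamma+2b_1\epsilon_n)\sqrt{\mathcal E}.$$
Integrate (20), use (11), and apply (23) to each $p_k$. For a constant $c'$ depending only on $p,n,\delta$,
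$$h(V)-h(V+X+N)\le(1+\delta)^{3/2}(\sqrt\Gamma+2b_1\epsilon_n)\sqrt{\mathcal E\,EX^2}-(\tfrac12-c'A)\mathcal E .$$
When $2c'A<1$, maximizing over $\mathcal E$ gives (10) with
$$\kappa=\frac{(1+\delta)^3(\sqrt\Gamma+2b_1\epsilon_n)^2}{2(1-2c'A)}.$$
Let $A\to0$, then $n\to\infty$ and $\delta\to0$. This proves Case 1.

**Case 2.** We use the dual form of a transport inequality, in the manner of [19]. Suppose that $m\ge0$ is absolutely continuous, that $m,m'\in L^2$, and that $E\ln g(q+N)\le2\ln m(q)$ for all $q$. We claim that for every $\tau>0$,
$$h(V)-h(V+X+N)\le\frac{EX^2}{2\tau}+\ln\int(m^2+2\tau m'^2). \tag{26}$$

Let $F(v)=\sup_qm(q)^2e^{-(q-v)^2/(2\tau)}$. Then
$$-h(V+X+N)\le2E\ln m(V+X)\le E\ln F(V)+EX^2/(2\tau).$$
Jensen's inequality gives $h(V)+E\ln F(V)\le\ln\int F$, so it remains to bound $\int F$.

The supremum of a function that vanishes at $\pm\infty$ is at most half its total variation. Apply this to the function of $q$ that defines $F(v)$, and integrate over $v$. The result is
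$$\int F\le\int_{m>0}m^2\,L\big(2\sqrt\tau\,m'/m\big),\qquad L(y)=\tfrac12\int|y-x|e^{-x^2/2}dx.$$
Now $L(0)=1$, $L'(0)=0$ and $L''(y)=e^{-y^2/2}\le1$. Hence $L(y)\le1+y^2/2$, which proves (26).

Take $m=p\star\sqrt g$, which satisfies the hypothesis by Jensen's inequality. By (19), $\int(m^2+m'^2/\Gamma)\le1$. Setting $\tau=1/(2\Gamma)$ in (26) proves Case 2.

**Case 3.** First let $N$ be Laplace with scale $b$, so that $\sigma^2=2b^2$. Then $\ln g$ is Lipschitz. The function $u(q)=E\ln g(q+N)$ has bounded first and second derivatives and satisfies $u-b^2u''=\ln g$. Also $e^u\le p\star g$, so $e^u$ is integrable. Using $e^y\ge1+y$ and integrating by parts,
$$1=\int e^{u-b^2u''}\ge\int e^u(1-b^2u'')=\int e^u(1+b^2u'^2).$$
With $m=e^{u/2}$, the last integral equals $\int(m^2+2\sigma^2m'^2)$. So (26) with $\tau=\sigma^2$ gives the claim.

Next let $N$ be Gaussian, and put $Y'=V+X+N$. Then $h(V)-h(X+N)\le I(V;Y')\le h(Y')-h(N)$. Therefore
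$$h(V)-h(Y')\le h(X+N)-h(N)\le EX^2/(2\sigma^2).$$

Now suppose that the claim holds for independent $N_1,N_2$ with variances $\sigma_1^2,\sigma_2^2$. Put $\sigma^2=\sigma_1^2+\sigma_2^2$ and $X_i=\sigma_i^2X/\sigma^2$. Apply the claim for $N_1$ to $(V,X_1)$, and the claim for $N_2$ to $(V+X_1+N_1,X_2)$. Adding the two inequalities proves it for $N_1+N_2$.

For a countable sum, apply the claim to the partial sums. Adding the independent remainder cannot decrease entropy, and the partial variances tend to $\sigma^2$. ∎

### D. Proofs of Theorems 2 and 3

*Upper bounds.* Let $Z$ be Cauchy with scale $\ell$ and density $f_Z$. For any scheme in (2), all the following entropies are finite, and
$$I(U;Y)-I(U;Z)=[h(Z|U)-h(Y|U)]+[h(Y)-h(Z)].$$
For almost every $u$, the pair $(Z,X)$ given $U=u$ is admissible. Lemma 1 bounds the first bracket by $\kappa P$. For the second, use $1+(a+b)^2\le(1+a^2)(1+|b|)^2$ to get
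$$h(Y)-h(Z)\le E\ln\frac{f_Z(Z)}{f_Z(Y)}\le\frac{2\sqrt P}{\ell}+2E\ln\Big(1+\frac{|N|}{\ell}\Big).$$
This tends to zero as $\ell\to\infty$, uniformly over schemes. (If $Z$ is Gaussian with variance $\ell^2$ and $\sigma<\infty$, the second bracket is at most $\ln(1+(\sqrt P+\sigma)/\ell)$.) Thus $C_*(P,A)\le\kappa P$. The three cases of Lemma 1 give the upper bounds in Theorems 2(a), 2(b) and 3(a).

*Lower bound in Theorem 2.* Fix $\omega\ne0$. Put $\beta=|\varphi(\omega)|^2$, $b=\sqrt{2P}$ and $a=\omega b\beta/(1-\beta)$. For small $P$, let $\Theta$ be independent of $Z$, with density $(1+a\cos\theta)/(2\pi)$ on the circle. Choose
$$U=(\omega Z-\Theta)\bmod2\pi,\qquad X=-b\sin\Theta .$$
Then $EX^2=P$ and $|X|\le\sqrt{2P}\le A$. Modulo $2\pi$, the variable $\Theta'=\omega Y-U$ equals $\Theta+\omega X+\omega N$. Hence
$$I(U;Y)-I(U;Z)=h(U|Z)-h(U|Y)\ge h(\Theta)-h(\Theta'), \tag{27}$$
and the right side does not depend on the law of $Z$.

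We have $h(\Theta)=\ln2\pi-a^2/4+O(a^4)$. Gibbs' inequality and the bound $\frac1{2\pi}\int_0^{2\pi}e^{y\cos\theta}d\theta\le e^{y^2/4}$ give $h(\Theta')\le\ln2\pi-|Ee^{i\Theta'}|^2$. Finally,
$$Ee^{i\Theta'}=\varphi(\omega)\big[(a+\omega b)/2+O(b^2)\big].$$
The rate is therefore at least
$$\frac{\beta(a+\omega b)^2-a^2}{4}+O(b^3)=\frac P2\cdot\frac{\omega^2\beta}{1-\beta}+O(P^{3/2}).$$
Choosing $\omega$ nearly optimal in (7) completes the proof of Theorem 2.

*Theorem 3(b).* Let $\Xi$ be a unit exponential variable independent of $Z$. For small $\theta\ne0$, put
$$V=\theta^{-1}\ln\Xi,\qquad X=\theta\sigma^2(1-\Xi),\qquad U=(Z-V)\bmod\ell.$$
Write $Y'=V+X+N$. As in (27), the rate is at least $h(V\bmod\ell)-h(Y'\bmod\ell)$. Reduction modulo $\ell$ does not increase entropy. Also, $h(V)-h(V\bmod\ell)$ is at most the entropy of the integer nearest to $V/\ell$, which tends to zero as $\ell\to\infty$. Since $EX^2=\theta^2\sigma^4$, we get
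$$C_*(\theta^2\sigma^4,\infty)\ge h(V)-h(Y').$$

The exponential law maximizes entropy on the half-line for a given mean. Applied to $e^{\theta Y'}$, this gives
$$h(Y')\le1+\ln Ee^{\theta Y'}-\theta EY'-\ln|\theta|.$$
Moreover, $h(V)=1-\theta EV-\ln|\theta|$ and $EY'=EV$. Hence
$$h(V)-h(Y')\ge2\ln(1+\theta^2\sigma^2)-\theta^2\sigma^2-\ln Ee^{\theta N}=\frac{\theta^2\sigma^2}2-\frac{\theta^3EN^3}{6}+O(\theta^4).$$
For small $\theta$ with $\theta EN^3<0$, the rate per unit power exceeds $1/(2\sigma^2)$. By concavity, so does the slope at zero. ∎

### E. Proof of Corollary 2

A log-concave density satisfies the assumptions of Theorem 2, and the ratio in (7) tends to $1/\sigma^2$ as $\omega\to0$. It therefore suffices to verify that
$$|\varphi(\omega)|^2\le\frac{1}{1+\sigma^2\omega^2}. \tag{28}$$
Center $N$ and add a small Gaussian variable, whose variance tends to zero at the end. We may then assume that $p=e^{-G}$ with $G$ smooth and convex, and that $p$ and its derivatives decay exponentially. Define
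$$M(z)=\int_z^\infty yp(y)\,dy,\qquad c=\frac{M(0)}{p(0)},\qquad D(z)=c\,(p(z)-zp'(z))-M(z).$$
Then $D(0)=0$ and $D'=z(p-cp'')=zp\,(1+cG''-cG'^2)$.

We first show that $D\ge0$. If $z\ge0$ and $G'(z)>0$, convexity gives
$$M(z)\le p(z)\big(z/G'(z)+1/G'(z)^2\big). \tag{29}$$
The mirror inequality also holds, because the mean is zero. At $z=0$ these inequalities give $cG'(0)^2\le1$. Thus the interval $I=\{cG'^2\le1\}$ contains $0$. On $I$ we have $zD'(z)\ge0$, so $D\ge0$ there. To the right of $I$, (29) gives $M\le cp\,(zG'+1)$, which says that $D\ge0$. The left side is symmetric.

The function $K=D/z^2$ is therefore nonnegative. It is smooth and satisfies $K+(zK)'=p-cp''$. Integrating this identity against $1$, $z^2$ and $e^{i\omega z}$ gives
$$\int K=1,\qquad\int z^2K=2c-\sigma^2,\qquad\int K(z)(1-i\omega z)e^{i\omega z}dz=(1+c\omega^2)\varphi(\omega).$$
By Cauchy–Schwarz and then the arithmetic–geometric mean inequality,
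$$(1+c\omega^2)^2|\varphi(\omega)|^2\le1+(2c-\sigma^2)\omega^2\le\frac{(1+c\omega^2)^2}{1+\sigma^2\omega^2}.$$
This proves (28). The remaining statements follow from Theorem 2 and (4). ∎

## V. Conclusions

For regular channels, the weak-signal capacity with known interference is determined by second-order statistics of a suitably transformed output. For the independent noises of Theorem 2 under the worst interference, it is determined by the modulus of the noise characteristic function. A sinusoidal input map approaches this capacity. When the noise is log-concave, the slope guaranteed by [4] cannot be improved by any weak-signal scheme that must work for all interference laws.

Without a peak constraint, we have found the worst-case slope exactly for sums of independent Gaussian and Laplace variables, and only within a factor of two for the other noises of Theorem 2. We do not know whether Theorem 3(a) extends to all symmetric log-concave noises, or even to uniform noise.
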